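# The Price of Learning the Step Size in Primal-Dual Online Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Online gradient descent (OGD) on dual prices is a standard method for online matching under budgets, and its reward can depend heavily on the step size. The algorithm PDOA of Zhou et al. (2021) aims to remove this dependence by combining OGD experts that share one gradient per round. We determine how far this approach can go. An algorithm has *overhead* $L$ if, on every sequence of $T$ users and for every step size $\eta$, it earns at most $L(\sqrt T+1/\eta)$ less than OGD run alone with step size $\eta$. We prove that every deterministic algorithm that posts a price and observes only the assigned item has overhead $\Omega(T^{1/6})$. This class contains PDOA with any set of step sizes. For unrestricted online algorithms, even randomized ones, we prove the lower bound $\Omega(\log T)$. Both bounds hold for one resource with budget $T/2$. We match both up to constant factors, for any fixed number of resources with budgets linear in $T$. Sharing one gradient therefore raises the cost of deterministic tuning from logarithmic to polynomial.

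## Introduction

In online matching, $T$ users arrive one at a time and each is assigned one of $M$ items. An assignment earns a reward and consumes some of $K$ limited resources. Primal-dual methods keep a price for each resource, assign the item whose reward net of prices is largest, and update the prices by OGD. A step size of order $T^{-1/2}$ suits independent, identically distributed users. When the environment changes, the right step size is not known in advance.

Zhou et al. (2021) address this difficulty with PDOA. It keeps OGD experts on a geometric grid of step sizes, feeds all of them the gradient observed at the posted price, and posts a weighted average of their prices. Their regret bound is $O(K\sqrt{T(1+P_T)})$, and they attribute the empirical advantage of PDOA to its not needing the best step size. However, the path-length $P_T$ belongs to a price sequence built from the learner's own decisions. The bound does not compare the reward of PDOA with that of a well-tuned OGD.

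In this paper, we make that comparison for arbitrary user sequences. We measure the reward lost to OGD with step size $\eta$ in units of $\sqrt T+1/\eta$, and call the worst ratio the *overhead*. We call an algorithm *single-query* if, like PDOA, it is deterministic, posts one price vector per round, and observes only the item that this price selects. Our lower bounds use one resource with budget $T/2$. Our upper bounds assume that $K$ is fixed and that budgets are linear in $T$. The contributions are as follows.

- Every single-query algorithm has overhead $\Omega(T^{1/6})$. Moreover, if it always stays within $O(\sqrt T)$ of OGD with step size $T^{-1/2}$, then on some input it loses $\Omega(T)$ to a step size that is smaller by only a constant factor.
- The exponent $1/6$ is optimal: OGD with partial restarts attains it. In comparison, the best fixed step size has overhead $\Theta(T^{1/4})$, and PDOA with its published grid has overhead $\Theta(T^{1/2})$.
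- Among all online algorithms, the optimal overhead is $\Theta(\log T)$. It is attained deterministically by experts that each use their own gradient.
- Large step sizes need no tuning. On every input, one run of OGD earns at most $O(\sqrt T)$ less than every run with $\eta\ge T^{-1/2}$, and no algorithm improves on this order.

## Related Works

**Online Matching** Dual OGD has regret $O(\sqrt T)$ under stochastic arrivals (Li, Sun, and Ye 2020). Balseiro, Lu, and Mirrokni (2023) extend dual descent to ergodic and periodic inputs, where the best step size depends on the mixing time or the period. An et al. (2024) adapt the step size to the accuracy of a predicted price. These works do not compare runs with different step sizes on an arbitrary input. On such inputs, sublinear regret against the offline optimum is impossible because of the spend-or-save dilemma (Balseiro and Gur 2019; Immorlica et al. 2022). Our Theorem 2 iterates that dilemma.

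The closest work is by Braverman et al. (2026), who improve on Braverman et al. (2025). They consider $F$ experts whose cumulative spending stays within a given radius $\rho$ of a schedule. With full information they obtain regret $O((\rho+\sqrt T)\sqrt{\log F})$, and $O(\rho\sqrt{\log F})$ for fractional allocation. These bounds are tight over general expert classes. The OGD runs form a continuum whose radii, of order $1/\eta$, cover all scales. Applying a single radius $\rho$ costs $\rho$ against large step sizes and gives no guarantee when $1/\eta\gg\rho$, so it certifies no overhead below $T^{1/4}$. Our Algorithm 2 borrows their idea of optimizing one potential jointly over a mixture of experts and a price. Our main results concern the single-query model, which their full-information results do not cover.

**Online Convex Optimization** In online convex optimization, one gradient per round suffices to combine many step sizes through surrogate losses (van Erven and Koolen 2016; Zhang, Lu, and Zhou 2018). PDOA follows this design. Theorem 1 shows that the design has a polynomial cost when the goal is the reward of the matching. It is related in spirit to the conflict between regret and movement in Andrew et al. (2013), and to the cost of bandit feedback under switching costs (Dekel et al. 2014).

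Our algorithms use three other known ideas: quadratic Lyapunov drift (Neely 2010), reinvestment of accumulated gains (Streeter and McMahan 2012), and a weighted entropy for experts of different scales (Bubeck et al. 2017). Abdelraouf and Shamma (2026) study dominance between continuous-time learning dynamics. Proposition 1 is a dominance statement for budgeted OGD.

## Preliminaries

Each user presents a list of $M$ items. An item is a pair $(r,c)$ of a reward $r\in[0,1]$ and a consumption $c\in[0,1]^K$. Every list contains the null item $(0,0)$. The budget is $B=Tb$ with $b\in[\underline b,1]^K$ and $\underline b>0$. The learner knows $T$ and $B$, and the input is fixed in advance.

If an algorithm chooses $(r_t,c_t)$ in round $t$, its reward, as in Zhou et al. (2021), is
$$R=\sum_{t=1}^T r_t\,\mathbb I\Big[\sum_{\tau\le t}c_\tau\le B\Big].$$
We say that round $t$ is *counted* if the indicator equals one.

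A price $p\in\mathbb R^K_{\ge0}$ *selects* the first item in the list that maximizes $r-\langle p,c\rangle$. We index OGD by its inverse step size $s=1/\eta$. In round $t$, $\mathrm{OGD}(s)$ assigns the item $(r^s_t,c^s_t)$ selected by the price $Y^s_{t-1}/s$, where
$$Y^s_0=0,\qquad Y^s_t=[\,Y^s_{t-1}+c^s_t-b\,]_+ .$$
Let $R^s$ be its reward. For an online algorithm, define
$$\mathrm{Gap}(s)=\sup_{\text{inputs}}\big(R^s-\mathbb E R\big),\qquad L=\sup_{s>0}\frac{\mathrm{Gap}(s)}{\sqrt T+s}.$$
We call $L$ the *overhead*. Since $0\le\mathrm{Gap}(s)\le T$, it is at most $\sqrt T$. In terms of regret against the offline optimum, overhead $L$ means that on every input
$$\mathbb E\,\mathrm{Regret}\le\inf_{s>0}\big\{\mathrm{Regret}(\mathrm{OGD}(s))+L(\sqrt T+s)\big\}.$$
Our lower bounds on $L$ use only $s\ge\sqrt T$. Hence all overhead rates are unchanged if $\sqrt T+s$ is replaced by the usual OGD bound $1/\eta+\eta T$.

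An algorithm is *single-query* if in round $t$ it assigns the item selected by a price $p_t$, where $p_t$ is a deterministic function of $T$, $B$ and $(r_\tau,c_\tau)_{\tau<t}$. The pair $(r_t,c_t)$ determines the loss $g_t(\lambda)=r_t+\langle\lambda,b-c_t\rangle$ on which PDOA operates. So the class contains every deterministic online learner run on these losses, including PDOA with any step sizes and weights.

## The Lower Bounds

### Assumptions

In this section $K=1$, $b=1/2$ and $M=3$. Unused places in a list hold copies of the null item.

We use the following observation several times. If the projection $[\cdot]_+$ never acts, then $\mathrm{OGD}(s)$ consumes $B+Y^s_T\ge B$ in total. Its counted rounds therefore consume at least $B-1$.

### Motivations

Suppose that a learner is forced to overspend for a while and then to underspend, repeatedly. It may raise its price after overspending, or keep the price nearly flat.

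If it raises the price, an OGD with a small step size can gain on it. That OGD buys extra at values just below the learner's high price, and saves at values just above the learner's low price. If the price stays flat, an OGD with a large step size can either buy or save at nearly the same value, and the adversary chooses which.

Both kinds of gain come from items that the learner never selects. A single-query learner therefore cannot tell which mistake it is making.

### Single-Query Algorithms

**Theorem 1.** *Let $\sigma\ge40$, and let $n\ge1$ be an integer with $20n^2\sigma\le T$. Every single-query algorithm satisfies at least one of the following:*

1. $\mathrm{Gap}(\sigma)\ge n\sigma/1280-1$;
2. $\mathrm{Gap}(s)\ge T/(16000\,n)$ *for every* $s\ge64n\sigma$.

*In particular, its overhead is $\Omega(T^{1/6})$.*

*Proof.* Set
$$a=\lfloor\sigma/8\rfloor,\qquad h=\frac a2,\qquad \delta=\frac1{16n},\qquad \epsilon=\frac\delta8 .$$
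Then $\sigma/10\le a\le\sigma/8$.

**The base input.** We build a sequence of blocks while running the learner on it. Each round offers a *visible* item $(1/2,c)$ in the first place and the null item in the second. We keep an integer $k$, initially $0$, and write $\theta=1/8+k\delta$. A block begins with three stages:

- the *low stage*: $2a$ rounds with $c=1/2$;
- the *rise*: $6a$ rounds with $c=1$;
- the *high stage*: $2a$ rounds with $c=1/2$.

The block then receives a label $z$:

- $z=1$ if at least $a$ rounds of the high stage have $p_t<\theta+2\epsilon$;
- otherwise, $z=-1$ if at least $a$ rounds of the low stage have $p_t>\theta-2\epsilon$;
- otherwise, $z=0$.

The block ends with the *fall*, which has $(6-z)a$ rounds with $c=0$. We then replace $k$ by $k+z$. Over one block, the visible items satisfy
$$\sum(c-1/2)=zh.\tag{1}$$

We build $N=\lfloor T/(34a)\rfloor$ blocks, except that we *halt* as soon as $|k|=n$ or the number $m$ of nonzero labels reaches $n^2$. A block has at most $17a$ rounds. Thus the blocks occupy at most $T/2$ rounds, and these rounds are counted for every algorithm. During each block $|k|\le n-1$, so
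$$1/16<\theta-2\epsilon<\theta+2\epsilon<3/16.\tag{2}$$

**Hidden items.** In a round with visible item $(1/2,1/2)$, we may put one of two *hidden* items, with a threshold $v$, in the third place.

- The *large* item $(1/2+v/2,\ 1)$ is strictly better than the visible item at prices below $v$, and strictly worse at prices above $v$.
- The *small* item $(1/2-v/2,\ 0)$ is strictly better at prices above $v$, and strictly worse at prices below $v$.

We add a hidden item only where it is strictly worse at the learner's price. By induction on time, the learner then posts the same prices and observes the same items in all blocks as on the base input. In particular, it only ever takes visible or null items there.

**Case 1: the construction halts.** Let $k^*$ and $\theta^*\in[1/16,3/16]$ be the final values of $k$ and $\theta$. Modify the input as follows.

- In each block with $z=1$, add the small item with $v=\theta+2\epsilon$ to exactly $a$ high-stage rounds with $p_t<v$.
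- In each block with $z=-1$, add the large item with $v=\theta-2\epsilon$ to exactly $a$ low-stage rounds with $p_t>v$.
- After the last block, offer the item $(\theta^*,1)$ in every round.

We claim that $\mathrm{OGD}(\sigma)$ starts every block with $Y=0$, takes every hidden item, and takes the visible item in all other rounds of the block. Indeed, if it starts at $0$, then $Y\le3a+h<\sigma/2$ throughout the block, so it prefers the visible item to the null item. In the low stage its price is at most $h/\sigma\le1/16$. In the high stage its price is at least $(3a-h)/\sigma\ge1/4$. By (2), it takes every hidden item. These items change its consumption by $-zh$. By (1), $Y$ returns to exactly $0$, and the projection does not act.

After the blocks, $Y$ decreases only when $Y\ge\sigma\theta^*>1/2$. Hence the projection never acts.

Let $S$ be the sum of $1/2-\theta^*c$ over all visible items. Each term is positive, and $r-\theta^*c=0$ for all items after the blocks. The learner's counted rounds consume at most $B$, so
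$$R\le\theta^*B+S.$$

Let $k_j$, $\theta_j$ and $z_j$ be the values used in block $j$. If $z_j\neq0$, the hidden items of this block have threshold $\theta_j+2\epsilon z_j$. They change the sum of $r-\theta^*c$ for $\mathrm{OGD}(\sigma)$ by $hz_j(\theta^*-\theta_j)-2\epsilon h$. Since $\sum_jz_jk_j=(k^{*2}-m)/2$, these changes add up to
$$h\delta\,\frac{k^{*2}+m}2-2\epsilon hm=h\delta\Big(\frac{k^{*2}}2+\frac m4\Big)\ge\frac{h\delta n^2}4\ge\frac{n\sigma}{1280}.$$
Therefore $R^\sigma\ge\theta^*(B-1)+S+n\sigma/1280$, and the first alternative holds.

**Case 2: the construction does not halt.** Then $m\le n^2-1$. Since $n^2\le T/(160a)$, the number $N_0$ of blocks with $z=0$ satisfies
$$N_0\ge\frac T{34a}-n^2\ge\frac T{44a}.$$
Each such block has more than $a$ high-stage rounds with $p_t\ge\theta+2\epsilon$, and more than $a$ low-stage rounds with $p_t\le\theta-2\epsilon$.

Fix $s\ge64n\sigma$, so that $s\epsilon\ge4a=8h$. We modify the blocks with $z=0$ in order. Let $Y$ be the state of $\mathrm{OGD}(s)$ at the start of such a block.

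- If $Y\le s\theta$, add the large item with $v=\theta+\epsilon$ to $a$ of those high-stage rounds, and set $e=h$.
- If $Y>s\theta$, add the small item with $v=\theta-\epsilon$ to $a$ of those low-stage rounds, and set $e=-h$.

In the other blocks add nothing and set $e=0$. After the blocks, offer only the null item.

Let $A=h/\delta$, so that $A\le n\sigma\le s/64$. At block boundaries, define $G=Y-A\theta$. Initially $G=-A/8$. We show by induction that
$$G\le3(s-A)/16+h,\tag{3}$$
and that $\mathrm{OGD}(s)$ takes every hidden item and otherwise the visible item.

The state rises by at most $3a+h$ within a block. By (2) and (3) it stays at most $3s/16+4a<s/2$, so the null item is not selected. If $e=h$, the price stays at most $\theta+(3a+h)/s<\theta+\epsilon$. If $e=-h$, the price in the low stage exceeds $\theta-h/s>\theta-\epsilon$. In both cases all hidden items are taken. The projection can act only in the fall, so the block maps $Y$ to $[Y+e+zh]_+$. There are two possibilities.

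- If $z\ne0$, then $A\theta$ changes by $zh$. Either $G$ is unchanged, or the projection acts, in which case $G$ increases but stays negative. So (3) persists and $G^2$ does not increase.
- If $z=0$, then $Y+e\ge0$, and $G$ becomes $G+e$. It increases only when $G\le(s-A)\theta$, so (3) persists. Moreover, $(Y-s\theta)e\le0$ gives $Ge\le(s-A)\theta e$. Thus $G^2$ increases by at most $2(s-A)\theta e+h^2$.

This completes the induction. Summing the changes of $G^2$ and using $2(s-A)\ge s$, we get
$$\sum_{\text{blocks}}\theta e\ge-\frac{A^2/64+N_0h^2}{s}.$$
The learner earns at most $1/2$ in each round of the blocks. $\mathrm{OGD}(s)$ earns $1/2$ per round, plus $\theta e+\epsilon h$ in each block with $z=0$. Using $N_0h\ge T/88$, $h/s\le\epsilon/8$ and $A\le T/(20n)$, we obtain
$$R^s-R\ge N_0h\Big(\epsilon-\frac hs\Big)-\frac{A^2}{64s}\ge\frac T{88}\cdot\frac7{1024\,n}-\frac T{81920\,n}\ge\frac T{16000\,n}.$$
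This is the second alternative.

**The overhead.** For large $T$, take $\sigma=\sqrt T$ and $n=\lceil T^{1/6}\rceil$. The first alternative gives $L=\Omega(n)$. The second, at $s=64n\sqrt T$, gives $L=\Omega(\sqrt T/n^2)$. Both bounds are $\Omega(T^{1/6})$. □

**Remark 1** Suppose that a single-query algorithm has $\mathrm{Gap}(\sqrt T)\le C\sqrt T$ for a constant $C$. For $n=\lceil1280(C+1)\rceil$ the first alternative fails. So for large $T$, the algorithm loses $\Omega(T)$ to $\mathrm{OGD}(64n\sqrt T)$ on some input. Thus, for every $C$, there are two step sizes of order $T^{-1/2}$ that no single-query algorithm can both follow to within $C\sqrt T$.

### General Algorithms

The next bound allows randomization, and it allows the learner to inspect the whole list before choosing.

**Theorem 2.** *Let $36\le\sigma\le s$, and let $m\ge1$ be an integer with $4ms\le T$. Every online algorithm satisfies*
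$$\mathrm{Gap}(s)+2^m\big(\mathrm{Gap}(\sigma)+\sigma\big)\ge\frac{(m-18)\,s}{36}.$$
*In particular, its overhead is $\Omega(\log T)$.*

*Proof.* Let $v_0=0$. For $j\ge1$, let $v_j=1/3$ if $j$ is odd and $v_j=2/3$ if $j$ is even. Phase $j$ consists of $\ell=\lceil s\rceil$ rounds that offer $(v_j,1)$. For $1\le i\le m$ and $u\in\{0,v_i,1\}$, the input $(i,u)$ consists of phases $1,\dots,i$, followed by offers of $(u,1)$ until the end. The phases occupy at most $T/2$ rounds.

For any algorithm, let $y_j$ be the expected value of $\sum(c_t-1/2)$ up to the end of phase $j$, with $y_0=0$. This value does not depend on what follows phase $j$. Define the affine function
$$W_i(u)=\sum_{j\le i}(v_j-u)(y_j-y_{j-1}).$$
Each unit of budget left after the phases earns at most $u$. Hence on input $(i,u)$,
$$\mathbb ER\le uB+\frac\ell2\sum_{j\le i}(v_j-u)+W_i(u).\tag{4}$$

Consider $\mathrm{OGD}(w)$ for $w\in\{\sigma,s\}$. When the offered reward is $v\ge1/3$, its state moves by $1/2$ per round toward $wv$ and then stays within $1/2$ of it. The projection does not act in such rounds. So for $u>0$ its reward is within $1$ of the right side of (4), and for $u=0$ it equals the right side.

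Each phase is long enough to give $|y_j-wv_j|\le1/2$. Since $|v_j-v_{j-1}|=1/3$ and $w\ge36$, the function $W_i$ of $\mathrm{OGD}(w)$ satisfies
$$W_i(u)\ge\frac w2\Big((v_i-u)^2-u^2+\frac i9\Big)-i\ge\frac{(i-18)\,w}{36}.\tag{5}$$

Now let $W_i$ refer to the learner. Put $\rho=\mathrm{Gap}(\sigma)+\sigma$ and $f_i=W_i+\rho$. Comparing the learner with $\mathrm{OGD}(\sigma)$ through (4) and (5) gives $f_i(0)\ge0$ and $f_i(1)\ge0$. The point $v_i$ is the midpoint of $v_{i+1}$ and one of $0,1$. Therefore, for $i<m$,
$$f_{i+1}(v_{i+1})=f_i(v_{i+1})\le2f_i(v_i).$$
As $f_1(v_1)=\rho$, we get $W_m(v_m)\le2^{m-1}\rho$. On input $(m,v_m)$, inequalities (4) and (5) now give
$$\mathrm{Gap}(s)\ge(m-18)s/36-1-2^{m-1}\rho,$$
which implies the stated inequality.

For large $T$, take $\sigma=\sqrt T$, $s=T^{3/4}$ and $m=\lfloor\frac14\log_2T\rfloor$. The left side of the inequality is at most $(4L+1)s$, so $L=\Omega(\log T)$. □

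## The Proposed Algorithms

### Assumptions

Now $K$, $M$ and $b\in[\underline b,1]^K$ are arbitrary. Let
$$\Lambda=1/\underline b,\qquad U=[0,2\Lambda]^K,\qquad D=2\Lambda\sqrt K.$$
Norms are Euclidean, and $D$ bounds both the diameter of $U$ and the norm of its points. For any run, write
$$V_t=\sum_{\tau\le t}r_\tau,\qquad I_t=\sum_{\tau\le t}(c_\tau-b).$$
These sums include rounds that are not counted. The following facts are standard in the analysis of dual descent.

**Lemma 1.** *(a) If $w\ge1$ and $p\in U$ selects $(r,c)$, then $[p+(c-b)/w]_+\in U$.*

*(b) If $V^s_t-V_t+\langle u,I_t\rangle\le C$ for all $t\le T$ and $u\in U$, then $R^s-R\le C+1$.*

*Proof.* (a) Coordinate $k$ increases only if $c_k>\underline b$. Comparison with the null item gives $p_kc_k\le1$. So in that case $p_k<\Lambda$, and the new value is at most $\Lambda+1\le2\Lambda$.

(b) If the learner never exceeds a budget, take $t=T$ and $u=0$. Otherwise, let $t$ be the first round in which some budget $B_k$ is exceeded. Then $T-t\le\Lambda I_{t,k}$, while $R\ge V_t-1$ and $R^s\le V^s_t+T-t$. Take $u$ to be $\Lambda$ times the $k$-th unit vector. □

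### Motivations

Both algorithms rest on a comparison between two OGD runs: before budgets are enforced, the smaller step size never earns much less.

**Proposition 1.** *For $w>s>0$, every input and every $t$,*
$$V^s_t-V^w_t\le\frac{Kt}{2(w-s)}.$$
*If also $w\ge1$, then $R^s-R^w\le\frac{KT}{2(w-s)}+D^2w+1$.*

*Proof.* Let prices $p$ and $q$ select $(r,c)$ and $(r',c')$ from the same list. Then
$$\langle p,c-c'\rangle\le r-r'\le\langle q,c-c'\rangle,$$
so $\langle wp-sq,\,c-c'\rangle\le(w-s)(r-r')$. Let $p^+=[p+(c-b)/w]_+$ and $q^+=[q+(c'-b)/s]_+$. The projection is nonexpansive, so $\|wp^+-sq^+\|\le\|wp-sq+c-c'\|$. Squaring gives
$$\|wp^+-sq^+\|^2-\|wp-sq\|^2\le2(w-s)(r-r')+K.\tag{6}$$
Both runs start at price $0$, so summing (6) proves the first claim. For the second, note that $I^w_t\le Y^w_t$ coordinatewise and that $Y^w_t/w\in U$. Now apply Lemma 1(b). □

**Remark 2** For fixed $K$ and $\underline b$, $\mathrm{OGD}(2\sqrt T)$ has $\mathrm{Gap}(s)=O(\sqrt T)$ for all $s\le\sqrt T$ at once. Theorem 2 with $\sigma=36$, $s=\sqrt T$ and $m=19$ shows that this order is optimal. Likewise, OGD with half the smallest step size of PDOA loses $O(\sqrt T)$ to every OGD run from PDOA's grid. The step sizes that are hard to compete with lie below that grid.

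### A Single-Query Algorithm

Proposition 1 favors small step sizes, but a small step size lets consumption run far ahead of the budget. Algorithm 1 pays for this risk out of earlier gains. When the price has moved a distance $\epsilon_i$ from an anchor, it is pulled about halfway back. This secures a gain of order $w_i\epsilon_i^2$, and the inverse step size $w_i$ then grows by a fraction of that gain.

**Algorithm 1** OGD with Partial Restarts

1. Set $\gamma=1/(8D^2)$, $i=1$, $w_1=T^{2/3}$ and $p=\alpha_1=0$. Write $\epsilon_i=w_iT^{-5/6}$.
2. For $t=1,\dots,T$:
   - Assign the item $(r_t,c_t)$ selected by $p$, and set $p\leftarrow[p+(c_t-b)/w_i]_+$.
   - If $\|p-\alpha_i\|\ge\epsilon_i$, end epoch $i$. Set
   $$w_{i+1}=w_i(1+\gamma\epsilon_i^2),\qquad \alpha_{i+1}=\frac{w_i}{w_{i+1}}\cdot\frac{\alpha_i+p}2,$$
   then $p\leftarrow\alpha_{i+1}$ and $i\leftarrow i+1$.

**Theorem 3.** *Algorithm 1 is single-query and has $\mathrm{Gap}(s)=O(T^{2/3}+sT^{1/6})$ for all $s>0$, with a constant that depends only on $K$ and $\underline b$. For fixed $K$ and $\underline b$, its overhead is $O(T^{1/6})$.*

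### An Algorithm with Independent Experts

**Expert-Algorithm** For $j=0,\dots,\lceil\frac12\log_2T\rceil$, expert $j$ simulates $\mathrm{OGD}(s_j)$ with $s_j=2^{j+1}\sqrt T$. It uses the gradient at its own price. We write $V^j_t$ and $Y^j_t$ for $V^{s_j}_t$ and $Y^{s_j}_t$.

**Meta-Algorithm** For a probability vector $x$ on the experts and a price $u\in U$, define
$$H_t(x,u)=\sum_jx_j\Big(V^j_t-V_t+\langle u,I_t-Y^j_t\rangle-\frac{s_j}2\|u\|^2\Big)-8D^2\sum_js_j\phi_j(x_j),$$
where $\phi_j(y)=y\ln(4^jy)-y+4^{-j}\ge0$.

**Algorithm 2** Meta-Algorithm. For $t=1,\dots,T$:

1. Choose a maximizer $(x_t,p_t)$ of $H_{t-1}$.
2. Assign the item selected by $p_t$.
3. Advance every expert by one round.

**Theorem 4.** *For all $s>0$, Algorithm 2 satisfies*
$$\mathrm{Gap}(s)=O\Big(K\Lambda^2\big(\sqrt T+s\ln(2+s/\sqrt T)\big)\Big)$$
*with an absolute constant. For fixed $K$ and $\underline b$, its overhead is $O(\log T)$.*

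Theorems 3 and 4 are proved in the appendix.

## Examples

### Settings

Two explicit inputs determine the overhead of the existing methods. Let $K=1$ and $b=1/2$, and let $T$ be large.

- `Bursts` repeats the following period $\lfloor T/(2W)\rfloor$ times: $W$ users are offered $(1,1)$, and then $W$ users are offered only the null item. Any remaining users are offered only the null item.
- `Jump` offers $(1/2,1)$ to the first $\lfloor T/2\rfloor$ users and $(1,1)$ to the others.

### Results

**PDOA** Let $Q_0=0$ and $Q_t=[Q_{t-1}+c_t-1/2]_+$. Suppose that an algorithm always posts $p_t\ge Q_{t-1}/w$, where $w\le T^{3/4}$. Run it on `Bursts` with $W=\lceil4(w+\sqrt T)\rceil$.

It takes the item only when $Q_{t-1}\le w$, so $Q_t\le w+1$ always. In each burst it therefore takes at most $W/2+w+1\le3W/4$ items. The price of $\mathrm{OGD}(W)$ never exceeds $1/2$, so that run takes all items and stays within budget. Hence
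$$\mathrm{Gap}(W)\ge T/16,\qquad L=\Omega\big(T/(w+\sqrt T)\big).\tag{7}$$

In PDOA as published, all experts start at $0$, receive the same gradient, and project onto nonnegative prices. So the expert with step size $\eta$ proposes exactly $\eta Q_{t-1}$. The smallest step size is $\Theta(T^{-1/2})$ when the price bound in the grid is a constant. Thus (7) applies with $w=\Theta(\sqrt T)$, and $L=\Theta(\sqrt T)$.

**A fixed step size** For $\mathrm{OGD}(w)$ with $w\le T^{3/4}$, (7) gives $L=\Omega(T^{1/4})$.

For $w>T^{3/4}$, use `Jump`. After the first half, the state of $\mathrm{OGD}(w)$ is at least $T^{3/4}/2-1$, while that of $\mathrm{OGD}(\sqrt T)$ is at most $\sqrt T/2+1$. The projection acts in neither run. So the first run takes $\Omega(T^{3/4})$ more items of reward $1/2$. Up to an error of $1$, each run earns $B$ minus half its number of such items. Again $L=\Omega(T^{1/4})$.

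Conversely, $w=T^{3/4}$ has $L=O(T^{1/4})$. This follows from Proposition 1 for $s\le w/2$, and from $\mathrm{Gap}(s)\le T$ for $s>w/2$.

| Method | Overhead |
|---|---|
| PDOA with its published grid | $\Theta(T^{1/2})$ |
| OGD with the best step size fixed in advance | $\Theta(T^{1/4})$ |
| Best single-query (deterministic) algorithm | $\Theta(T^{1/6})$ |
| Best online algorithm | $\Theta(\log T)$ |

Table 1: Overhead for one resource with budget $T/2$ and at least three items. The upper bounds hold for all fixed $K$ and $\underline b$.

## Conclusion

We determined the cost of competing with every step size of dual OGD on arbitrary user sequences, for a fixed number of resources with linear budgets. The optimal worst-case overhead is $\Theta(T^{1/6})$ for deterministic algorithms that post a price and see only the assigned item, and $\Theta(\log T)$ in general. No choice of grid or weighting rule lets the shared-gradient design of PDOA close this gap, whereas experts with their own gradients do. We have not optimized the constants or the dependence on $K$. The optimal overhead of *randomized* algorithms with one query per round remains open; our results place it between $\log T$ and $T^{1/6}$.

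## Appendix

For $\mathrm{OGD}(s)$, put
$$\tilde c^s_t=b+Y^s_t-Y^s_{t-1}=\max\{c^s_t,\ b-Y^s_{t-1}\}.$$
Then $c^s_t\le\tilde c^s_t\le\mathbf 1$. If the learner's item is selected by a price $p_t\ge0$, it follows that
$$r^s_t-r_t\le\langle p_t,\ \tilde c^s_t-c_t\rangle.\tag{8}$$

### Proof of Theorem 3

Constants in $O(\cdot)$ depend only on $K$ and $\underline b$. All prices and anchors lie in $U$, by Lemma 1(a) and the restart formula. Let $\bar p_i$ be the price at the end of epoch $i$, just before the restart.

**Step 1: total movement at restarts.** One gradient step has length at most $\sqrt K/w_i\le\sqrt K\epsilon_i$. So a completed epoch satisfies
$$\epsilon_i\le\|\bar p_i-\alpha_i\|\le\min\{D,\ (1+\sqrt K)\epsilon_i\}.$$
In particular $\gamma\epsilon_i^2\le1$, and hence
$$\frac1{\epsilon_i}-\frac1{\epsilon_{i+1}}=\frac{\gamma\epsilon_i}{1+\gamma\epsilon_i^2}\ge\frac{\gamma\epsilon_i}2.$$
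Summing over completed epochs gives $\sum_i\epsilon_i\le2T^{1/6}/\gamma$. Also, $\alpha_{i+1}$ lies within $\gamma\epsilon_i^2D\le\epsilon_i$ of $(\alpha_i+\bar p_i)/2$. Therefore
$$\sum_i\big(\|\alpha_{i+1}-\alpha_i\|+\|\alpha_{i+1}-\bar p_i\|\big)=O(T^{1/6}).\tag{9}$$

**Step 2: the gains cover the overspending.** Fix $t$. Let $J$ be the epoch containing round $t$, and truncate it there, so that $\bar p_J$ is the price just after the gradient step of round $t$. Define
$$\Gamma=\sum_{i\le J}\frac{w_i}2\big(\|\bar p_i\|^2-\|\alpha_i\|^2\big),\qquad \Psi_i=\frac{w_i}2\big(\|\bar p_i\|^2+\|\alpha_i\|^2\big).$$
The $i$-th term of $\Gamma$ is $\Psi_i-w_i\|\alpha_i\|^2$. For $i<J$, the parallelogram identity gives
$$w_{i+1}\|\alpha_{i+1}\|^2\le\frac{w_i}4\|\alpha_i+\bar p_i\|^2\le\Psi_i-\frac{w_i\epsilon_i^2}4 .$$
Since $\alpha_1=0$ and $w_i\epsilon_i^2=(w_{i+1}-w_i)/\gamma$, we get $\Gamma\ge2D^2(w_J-w_1)$.

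The identity $2w_{i+1}\alpha_{i+1}=w_i(\alpha_i+\bar p_i)$ gives, coordinatewise,
$$I_t\le\sum_{i\le J}w_i(\bar p_i-\alpha_i)=w_J(\bar p_J+\alpha_J).$$
Hence, for every $u\in U$,
$$\langle u,I_t\rangle\le2D^2w_J\le\Gamma+2D^2T^{2/3}.\tag{10}$$

**Step 3: comparison with $\mathrm{OGD}(s)$ for $s\ge\sqrt T$.** Consider a round $\tau\le t$ in epoch $i$, and let $w=w_i$. Let $p,p^+$ be the learner's price before and after its gradient step. Let $q,q^+\in U$ be the corresponding prices of $\mathrm{OGD}(s)$. Define
$$d_\tau=r^s_\tau-r_\tau+\frac w2\big(\|p^+\|^2-\|p\|^2\big)-\frac Kw .$$
We claim that $\sum_{\tau\le t}d_\tau\le O(sT^{1/6})$. Since $w_i$ increases, the epochs split into an initial group with $w_i<2s$ and a final group with $w_i\ge2s$.

In the initial group, we use $\frac w2(\|p^+\|^2-\|p\|^2)\le\langle p,c_\tau-b\rangle+K/w$ together with (8). This gives
$$d_\tau\le\langle p-\alpha_i,\ \tilde c^s_\tau-b\rangle+\langle\alpha_i,\ Y^s_\tau-Y^s_{\tau-1}\rangle.$$
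Here $\|p-\alpha_i\|<\epsilon_i<2sT^{-5/6}$, so the first terms sum to at most $2\sqrt K\,sT^{1/6}$. By summation by parts and $\|Y^s_\tau\|\le Ds$, the second terms sum to at most $Ds\,(D+\sum_i\|\alpha_{i+1}-\alpha_i\|)$. By (9), this is $O(sT^{1/6})$.

In the final group, we use the identity
$$\frac{\|wp-sq\|^2}{2(w-s)}=\frac w2\|p\|^2+E_w(p,q),\qquad E_w(p,q)=\frac{ws}{2(w-s)}\|p-q\|^2-\frac s2\|q\|^2 .$$
Dividing (6) by $2(w-s)\ge w$ gives
$$d_\tau\le E_w(p,q)-E_w(p^+,q^+).$$
This telescopes within each epoch. For $w\ge2s$, the coefficient $ws/(2(w-s))$ is at most $s$ and decreases in $w$. So $|E_w|\le D^2s$, and the restart after epoch $i$ increases $E$ by at most $2Ds\|\alpha_{i+1}-\bar p_i\|$. By (9), the final group also contributes at most $O(sT^{1/6})$. This proves the claim.

By the definition of $d_\tau$, the claim gives $V^s_t-V_t+\Gamma\le KT/w_1+O(sT^{1/6})$. Combining this with (10), we obtain
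$$V^s_t-V_t+\langle u,I_t\rangle\le O(T^{2/3}+sT^{1/6})\qquad\text{for all }u\in U.$$
For $s<\sqrt T$, Proposition 1 gives $V^s_t\le V^{2\sqrt T}_t+K\sqrt T/2$, so the same bound holds. Lemma 1(b) completes the proof. □

### Proof of Theorem 4

**Step 1: concavity.** Since $\sum_jx_j=1$, the terms containing $V_t$ and $I_t$ are affine on the domain. At a point with all $x_j>0$, the second derivative of $H_t$ in a direction $(\xi,v)$ with $\sum_j\xi_j=0$ is
$$-\sum_j\Big(2\xi_j\langle v,Y^j_t+s_ju\rangle+x_js_j\|v\|^2+8D^2s_j\frac{\xi_j^2}{x_j}\Big).$$
By Lemma 1(a), $\|Y^j_t+s_ju\|\le2Ds_j$. Moreover,
$$4D|\xi_j|\,\|v\|\le\tfrac12x_j\|v\|^2+8D^2\xi_j^2/x_j .$$
So the second derivative is at most $-\frac{s_0}2\|v\|^2$. By continuity, $H_t(x,u)+\frac{s_0}4\|u\|^2$ is concave on the whole domain, for every $t\ge0$. As $(x_t,p_t)$ maximizes $H_{t-1}$, it follows that
$$H_{t-1}(x,u)\le\max H_{t-1}-\frac{s_0}4\|u-p_t\|^2.\tag{11}$$

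**Step 2: growth of the potential.** By (8),
$$H_t(x,u)-H_{t-1}(x,u)=\sum_jx_j\big(r^{s_j}_t-r_t+\langle u,\ c_t-\tilde c^{s_j}_t\rangle\big)\le\sqrt K\,\|u-p_t\|.$$
Adding (11) and maximizing over $\|u-p_t\|$ gives $\max H_t\le\max H_{t-1}+K/s_0$. Since $H_0\le0$, we have $H_t\le KT/s_0$ everywhere.

Now put all the weight on expert $j$, and use $\sum_is_i4^{-i}\le2s_0$. For every $u\in U$,
$$V^j_t-V_t+\langle u,I_t\rangle\le\frac{KT}{s_0}+\frac32D^2s_j+8D^2\big(j\,s_j\ln4+2s_0\big)=O\big(D^2(j+1)s_j\big).$$

**Step 3: all step sizes.** For $s>T$ the bound is trivial. For $s\le T$, take the smallest $j$ with $s_j\ge2s$. Then
$$s_j-s\ge\sqrt T,\qquad s_j\le\max\{2\sqrt T,\,4s\},\qquad j=O\big(\ln(2+s/\sqrt T)\big).$$
Proposition 1 gives $V^s_t\le V^j_t+K\sqrt T/2$. Since $D^2=4K\Lambda^2$, Lemma 1(b) yields the bound on $\mathrm{Gap}(s)$. The overhead bound follows, using $\mathrm{Gap}(s)\le T$ for $s>T$. □
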